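# THE MAX-ORBIT OF OPTIMAL NODE LABELLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orbit-equivariant functions can give different outputs to similar nodes, as optimizing a global property of a graph may demand. Their max-orbit counts the distinct outputs they use within an orbit. We ask how large it must be when the property is a polynomial of degree $d$ in real node outputs. We first show that some optimum keeps every symmetry of a coloring of the nodes with $d-1$ colors. This gives a degree principle, in the sense of Timofte, for every permutation group. We then prove a dichotomy for all classes of labelled graphs: either quartic objectives already require unbounded max-orbit, or the required max-orbit is $\Theta(d^k)$ for an integer $k$. The second case holds exactly when the large orbits are built from interchangeable pieces of bounded size, and $k$ is the least such bound.

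## 1 INTRODUCTION

Graph neural networks (GNNs) are equivariant, so they assign a single value to each orbit of their input. An invariant objective need not have a minimizer of this form, which has prompted several relaxations of equivariance (Kaba & Ravanbakhsh, 2023; Morris et al., 2024). Morris et al. (2024) propose orbit-equivariance and grade it by max-orbit. One of their architectures, the $m$-Orbit-Transform-GNN, has max-orbit at most $m$, with $m$ fixed before training. In their datasets, the right $m$ is known by construction. For a general objective it is not. Does a simple objective always have an optimum of small max-orbit?

On unlabelled complete graphs it does. By the half-degree principle, a symmetric polynomial of even degree $d$ that attains its minimum does so at a point with at most $d/2$ distinct coordinates (Timofte, 2003; Riener, 2012). The closest extension is due to Görlach et al. (2016): for polynomials invariant under row permutations of an $N\times k$ array, $d^k$ distinct rows suffice. There are also versions for reflection groups (Acevedo & Velasco, 2016; Friedl et al., 2018). For general finite groups, Schneider (2026) proposes a statistical explanation of why minimizers tend to be symmetric. Brändén & Wagner (2009) answer a converse question of similar spirit for the Grace–Walsh–Szegő theorem. We know of no degree principle for arbitrary permutation groups, and no description of the graphs on which the number of values stays bounded.

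Simple examples show that the graph matters. By our results, disjoint unions of triangles require max-orbit $\Theta(d^3)$, whereas on the $n$-cycle a quartic can force $\lfloor n/2\rfloor$ distinct values. Even for $n$ disjoint copies of $K_n$, quartics admit no bound independent of $n$.

This paper makes two contributions. Theorem 1 bounds the symmetry breaking needed in degree $d$ by that of a $(d-1)$-coloring, for any permutation group; for quartics, the three colors are necessary. Theorem 2 identifies all classes of graphs with bounded max-orbit and determines its order of growth in $d$. Among graphs, the row symmetry of Görlach et al. (2016) turns out to be the only source of such bounds, apart from small orbits. Appendix A contains the proofs.

## 2 BACKGROUND

**Graphs** A graph $G$ has nodes $V=\{1,\dots,n\}$, node labels $G_v$, and possibly directed edges. A *domain* is a nonempty class of graphs closed under permutation of the nodes. The *orbits* of $G$ are those of $\Gamma=\mathrm{Aut}(G)$. Permutations act on $\mathbb R^n$ by $(\sigma\cdot x)_{\sigma(v)}=x_v$. A *$q$-coloring* is any $c\in\{1,\dots,q\}^n$. We write $\Gamma_v$ and $\Gamma_c$ for stabilizers.

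**Orbit-Equivariance** We use the definitions of Morris et al. (2024), with outputs $f(G)\in\mathbb R^n$. A node-labelling function $f$ is *orbit-equivariant* if
$$\{\!\{f(\sigma\cdot G)_{\sigma(v)}\mid v\in r\}\!\}=\{\!\{f(G)_v\mid v\in r\}\!\}$$
for all graphs $G$ in its domain, permutations $\sigma$, and orbits $r$ of $G$. Its *max-orbit* is the supremum of $|\{f(G)_v\mid v\in r\}|$ over all $G$ and $r$. *Orbit-1-WL* returns the stable partition reached by color refinement from the node labels.

## 3 OPTIMAL ORBIT-EQUIVARIANT FUNCTIONS

An *objective of degree $d$* on a domain $D$ assigns to each $G\in D$ a real polynomial $p_G$ of degree at most $d$ that attains its minimum on $\mathbb R^n$, with $p_{\sigma\cdot G}(\sigma\cdot x)=p_G(x)$. A function $f$ is *optimal* if $f(G)$ minimizes $p_G$ for every $G$. Polynomials of odd degree have no minimum, so $d\ge2$ is even throughout.

**Definition 1.** *$M_d(G)$ is the least $m$ such that every $\mathrm{Aut}(G)$-invariant polynomial of degree at most $d$ that attains its minimum has a minimizer with at most $m$ distinct values on each orbit. We set $M_d(D)=\sup_{G\in D}M_d(G)$.*

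This is exactly the max-orbit that optimization requires.

**Proposition 1.** *Every objective of degree $d$ on $D$ has an optimal orbit-equivariant function of max-orbit at most $M_d(D)$. For some such objective, every optimal function has max-orbit at least $M_d(D)$.*

On a complete graph, a vector has at most $q$ distinct values precisely when it has the symmetries of a $q$-coloring. The second formulation is the one that generalizes.

It also has a counterpart for objectives computed by GNNs. Let $G$ be undirected, with real vector labels. Call $p$ a *message-passing polynomial* if $p(x)$ is the sum of the node outputs of a GNN with polynomial updates, sum aggregation and sum readout, run on the labels $(G_v,x_v)$.

**Theorem 1.** *Let $p$ have degree at most $d$ and attain its minimum on $\mathbb R^n$. There are a minimizer $x$ and a $(d-1)$-coloring $c$ with the following properties.*

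1. *If $p$ is invariant under a permutation group $\Gamma$, then $\Gamma_c$ fixes $x$.*
2. *If $p$ is a message-passing polynomial on $G$, then $x$ is constant on the classes that orbit-1-WL computes from the labels $(G_v,c_v)$.*

For $d=2$ the coloring is constant, so equivariant functions suffice. In general, part 2 says that $d-1$ well-chosen node tags let orbit-1-WL make every distinction needed by some optimum, however large the graph.

The half-degree principle suggests that $d/2$ colors might be enough. The pentagon shows otherwise.

**Proposition 2.** *Some quartic invariant under $\mathrm{Aut}(C_5)$ attains its minimum, and does so only at vectors with trivial stabilizer. Every $2$-coloring of $C_5$ has a nontrivial stabilizer.*

## 4 DOMAINS OF BOUNDED MAX-ORBIT

Theorem 1 gives a bound independent of the graph whenever colorings split each orbit into boundedly many parts. This happens for graphs made of small interchangeable pieces.

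An *array of width $k$* in $G$ is an $N\times k$ table of distinct nodes such that every permutation of its rows, with all other nodes fixed, is an automorphism of $G$. We allow $N=1$. Each column lies within one orbit. The next definition is a finite, orbit-by-orbit version of cellularity in model theory (Schmerl, 1990; Braunfeld & Laskowski, 2022).

**Definition 2.** *A graph is $(b,k)$-**cellular** if each orbit has at most $b$ nodes or is a union of at most $b$ columns of arrays of width at most $k$. A domain is **cellular** if its graphs are $(b,k)$-cellular for some common $b$ and $k\ge0$. Its **width** is the least such $k$.*

The number of orbits is unrestricted. Width $0$ means that the orbits have bounded size. Complete graphs have width $1$, and disjoint unions of copies of $K_k$ have width $k$. The graphs consisting of $n$ copies of $K_n$ do not form a cellular domain, since each column of an array of width less than $n$ stays inside one clique.

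**Theorem 2.** *For every domain $D$, the following are equivalent:*

1. *$M_4(D)$ is finite.*
2. *$M_d(D)$ is finite for every $d$.*
3. *$D$ is cellular.*

*If they hold and $D$ has width $k$, then $M_d(D)=\Theta(d^k)$ as $d\to\infty$, with constants depending on $D$.*

The main task is to pass from (1) to (3). Quartics see very little of a graph directly. We therefore use a system of quadratic equations with one solution for each set of nodes, and choose its parameters so that two power sums per orbit carry detailed information about that set. If every quartic has a minimizer with few values, this restricts neighbor counts and walk counts in every invariant relation. Those restrictions force the arrays to exist.

For connected graphs of bounded degree, such as molecules, only width $0$ is possible.

**Corollary 1.** *On a non-cellular domain, there is a quartic objective for which no $m$-Orbit-Transform-GNN is optimal, for any $m$. A domain of connected undirected graphs of bounded degree is cellular if and only if its orbits have bounded size.*

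## 5 CONCLUSION

Degree four is the first at which optimization requires symmetry breaking, and it already decides whether max-orbit stays bounded in each degree. When it does, the growth rate can be read off from the graphs. The number of colors in Theorem 1 is bounded on every domain, so it may be a more suitable quantity than max-orbit to fix in an architecture. We leave open the optimal number of colors for $d\ge6$.

**Limitations** The results concern exact minimizers and real scalar outputs. With categorical outputs, max-orbit is trivially at most the number of categories. The objectives in our lower bounds have coefficients that depend on the graph, and we do not quantify the loss caused by using fewer values. Theorem 1 gives no efficient way to find the coloring, and the constant $b$ in our proof of Theorem 2 is very large.

## A PROOFS

Besides textbook results, we use two facts.

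**Bézout's inequality** (Heintz, 1983). The common zero set in $\mathbb C^n$ of $n$ polynomials of degree at most $q\ge 1$ has at most $q^n$ irreducible components. In particular, if it has $q^n$ isolated points, it has no other points.

**The packing bound** (Haussler, 1995). Let a family of subsets of a finite set $Y$ have VC dimension at most $\nu$ and pairwise symmetric differences larger than $\eta|Y|$, where $0<\eta\le1$. Then it has at most $e(\nu+1)(2e/\eta)^\nu$ members.

### A.1 PROPOSITION 1

*Proof.* Choose a representative $G$ of each isomorphism class in $D$. For each $H$ in that class, choose $\sigma_H$ with $\sigma_H\cdot G=H$.

Given an objective, take a minimizer $x$ of $p_G$ with at most $M_d(G)$ values per orbit, and put $f(H)=\sigma_H\cdot x$. This function is optimal. For $H'=\sigma\cdot H$ we have
$$f(H)_v=x_{\sigma_H^{-1}(v)},\qquad f(H')_{\sigma(v)}=x_{\sigma_{H'}^{-1}\sigma(v)}.$$
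The two indices differ by the automorphism $\sigma_{H'}^{-1}\sigma\sigma_H$ of $G$. As $v$ runs through an orbit of $H$, both run through the same orbit of $G$. Thus $f$ is orbit-equivariant.

For the second claim, choose an invariant $p_G$ witnessing the value $M_d(G)$, and put $p_H(y)=p_G(\sigma_H^{-1}\cdot y)$. Invariance of $p_G$ makes this an objective. □

### A.2 THEOREM 1

We deform $p$ to a polynomial whose critical points are the colorings. That symmetry types of solutions persist under deformation is a known principle (Roberts, 1985; Brazelton, 2022). Görlach et al. (2016) also perturb by a sum of univariate polynomials. The invariance of subspaces given by equitable partitions is familiar from coupled cell networks (Stewart et al., 2003).

*Proof.* For a partition $P$ of $V$, let $L_P\subseteq\mathbb C^n$ consist of the vectors constant on its classes. Call $P$ *admissible* if $\nabla p(L_P)\subseteq L_P$. We will find a minimizer $x$ and a $(d-1)$-coloring $c$ such that
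$$c\in L_P\ \Longrightarrow\ x\in L_P\qquad\text{for every admissible }P.\tag{1}$$

**The deformation.** Choose a real polynomial $g$ with $g'(z)=\prod_{i=1}^{d-1}(z-i)$. Put $\varphi(x)=\sum_v g(x_v)$ and $F_s=\nabla\varphi+s\nabla p$ for $s\in\mathbb C$. The zeros of $F_0$ are the $(d-1)$-colorings, and all have invertible Jacobian.

Let $\Omega$ be the set of $s$ for which $F_s$ has at least $(d-1)^n$ distinct zeros with invertible Jacobian. It is constructible by Chevalley's theorem, it is open by the implicit function theorem, and it contains $0$. Hence it is cofinite in $\mathbb C$, and so path-connected. For $s\in\Omega$, Bézout's inequality excludes further zeros. The zeros therefore form a finite covering of $\Omega$.

Let $P$ be admissible, so that $F_s(L_P)\subseteq L_P$ for all $s$. Along any path in the covering, the set of times at which the zero lies in $L_P$ is closed. It is also open. Indeed, at such a zero the Jacobian restricts to an injective map $L_P\to L_P$. The implicit function theorem then continues the zero inside $L_P$, and by uniqueness this is its continuation in $\mathbb C^n$. So a path that starts in $L_P$ stays there.

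**The limit.** Since $d$ is even, $\varphi(x)\to\infty$ as $x\to\infty$ in $\mathbb R^n$. For real $s>0$ in $\Omega$, the polynomial $\varphi+sp$ thus has a real minimizer $x(s)$, which is a zero of $F_s$. Lifting a path in $\Omega$ joins $x(s)$ to a coloring $c(s)$, and this pair satisfies (1).

If $y$ minimizes $p$, then $\varphi(x(s))+sp(x(s))\le\varphi(y)+sp(y)$. Hence
$$\varphi(x(s))\le\varphi(y),\qquad 0\le p(x(s))-p(y)\le\frac{\varphi(y)-\min\varphi}{s}.$$
The points $x(s)$ are therefore bounded. Choose a sequence $s\to\infty$ along which $x(s)$ converges to some $x$ and $c(s)$ equals a fixed $c$. Then $x$ minimizes $p$, and (1) holds because each $L_P$ is closed.

**Part 1.** Invariance gives $\nabla p(\gamma\cdot y)=\gamma\cdot\nabla p(y)$ for all $\gamma\in\Gamma$ and $y\in\mathbb C^n$. So the orbit partition of any subgroup is admissible. Apply (1) to that of $\Gamma_c$.

**Part 2.** Let $P$ be the orbit-1-WL partition for the labels $(G_v,c_v)$. Then $L_P$ contains $c$ and each channel of the labels. It is closed under applying one polynomial at every node, and under multiplication by the adjacency matrix and by the all-ones matrix. Both matrices are symmetric, so backpropagation computes $\nabla p$ using only these operations. Hence $P$ is admissible, and (1) applies. □

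### A.3 PROPOSITION 2

*Proof.* Index the nodes by $\mathbb Z/5$. Put $\zeta=e^{2\pi i/5}$ and $z_j=\sum_v\zeta^{jv}x_v$. The coordinates $(z_0,z_1,z_2)$ identify $\mathbb R^5$ with $\mathbb R\times\mathbb C^2$. The rotation $v\mapsto v+1$ multiplies $z_j$ by $\zeta^j$, and the reflection $v\mapsto-v$ conjugates it. Thus
$$p=z_0^2+(|z_1|^2-1)^2+(|z_2|^2-1)^2+|z_1+\bar z_1z_2+\bar z_2^{\,2}|^2$$
is an invariant quartic. It vanishes at $(0,e^{2\pi i/3},1)$, so its minimizers are its zeros.

A zero fixed by a nontrivial rotation would have $z_1=0$, which is impossible. A zero fixed by $v\mapsto-v$ would have $z_1,z_2\in\{\pm1\}$, making the last term the square of an odd integer. All reflections are conjugate, so every zero has trivial stabilizer.

In a $2$-coloring, one color class has at most two nodes, and some reflection preserves it. □

### A.4 THEOREM 2

We prove five lemmas and then combine them. In Lemmas 1–4, fix $G$ and an integer $t\ge M_4(G)$, and let $\Gamma=\mathrm{Aut}(G)$.

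The *orbital* $[u,w]$ is the $\Gamma$-orbit of the ordered pair $(u,w)$. A $V\times V$ matrix $W$ is *invariant* if it is constant on orbitals. We write $W_S$ for its principal submatrix on $S$, and $\mathbf 1_S$ for the indicator vector of $S$.

**Lemma 1.** *Let $W$ be an invariant matrix of nonnegative integers, let $S\subseteq V$, and let $r$ be an orbit.*

*(a) If $W_S=0$, then $W\mathbf 1_S$ takes at most $t$ values on $r\setminus S$.*

*(b) If $S\subseteq r$ and $a_j=\mathbf 1^\top W_S^{\,j}\mathbf 1$, then there are reals $\beta_0,\dots,\beta_t$, not all zero, with $\sum_{i=0}^t\beta_ia_{i+j}=0$ for all $j\ge0$.*

*Proof.* Fix a transcendental $\lambda>0$ such that every row sum of $\lambda W$ is less than $1$. Consider the perturbed Lotka–Volterra equilibrium equations
$$Q_v(x):=x_v\bigl(1-x_v+\lambda(Wx)_v\bigr)=\varepsilon\qquad(v\in V).\tag{2}$$

**The solutions of (2).** For $T\subseteq V$, let $I_T$ be the diagonal matrix with diagonal $\mathbf 1_T$, and put
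$$z^T=(I-\lambda WI_T)^{-1}\mathbf 1=\sum_{j\ge0}(\lambda WI_T)^j\mathbf 1 .$$
All entries of $z^T$ are at least $1$, and $z^T=\mathbf 1+\lambda WI_Tz^T$. So $I_Tz^T$ has support $T$ and solves (2) for $\varepsilon=0$.

At this solution, the Jacobian of $Q$ sends $y$ to the vector with entries $z^T_vy_v$ for $v\notin T$ and $z^T_v(\lambda Wy-y)_v$ for $v\in T$. It is invertible because $I-\lambda W_T$ is. The solution thus extends to a real analytic branch $x^T(\varepsilon)$, and (2) gives
$$x^T_v(\varepsilon)=z^T_v+O(\varepsilon)\quad(v\in T),\qquad x^T_v(\varepsilon)=\varepsilon/z^T_v+O(\varepsilon^2)\quad(v\notin T).\tag{3}$$
For small $\varepsilon$ these are $2^n$ distinct isolated solutions. By Bézout's inequality there are no others.

**The quartic.** With $r'$ ranging over all orbits, let
$$p_\varepsilon(x)=\sum_v\bigl(Q_v(x)-\varepsilon\bigr)^2+\sum_{r'}\sum_{j=1}^2\Bigl(\sum_{v\in r'}x_v^j-\sum_{v\in r'}x^S_v(\varepsilon)^j\Bigr)^2 .$$
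This is a nonnegative invariant quartic that vanishes at $x^S(\varepsilon)$. So it has a zero with at most $t$ values on each orbit, and this zero is some $x^T(\varepsilon)$. Fix a set $T$ that occurs along a sequence $\varepsilon\downarrow0$. By analyticity,
$$\sum_{v\in r'}x^T_v(\varepsilon)^j=\sum_{v\in r'}x^S_v(\varepsilon)^j\qquad(j=1,2)\tag{4}$$
for all orbits $r'$ and all $\varepsilon$ near $0$. By (3), $z^T$ takes at most $t$ values on $r\cap T$ and at most $t$ values on $r\setminus T$.

**Part (a).** As $W_S=0$, we have $z^S=\mathbf 1+\lambda W\mathbf 1_S$ and $x^S(0)=\mathbf 1_S$. Setting $\varepsilon=0$ in (4) gives $\sum_{v\in T}z^T_v(z^T_v-1)=0$. Hence $z^T=1$ on $T$, and $z^T=\mathbf 1+\lambda W\mathbf 1_T$.

Now use (4) to compare the coefficients of $\varepsilon$ in $\sum_{v\in r}(x_v-x_v^2/2)$. Nodes with $x_v(0)=1$ contribute nothing, so
$$\sum_{v\in r\setminus S}\frac1{1+\lambda(W\mathbf 1_S)_v}=\sum_{v\in r\setminus T}\frac1{1+\lambda(W\mathbf 1_T)_v}.$$
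Since $\lambda$ is transcendental, the numbers $1/(1+\lambda j)$ for $j=0,1,2,\dots$ are linearly independent over $\mathbb Q$. The same denominators therefore occur on both sides, and on the right there are at most $t$ distinct ones.

**Part (b).** Take $j=1$ and $\varepsilon=0$ in (4). The orbits other than $r$ give $T\subseteq r$. The restriction of $z^T$ to $T$ is $(I-\lambda W_T)^{-1}\mathbf 1$, so the orbit $r$ gives
$$\mathbf 1^\top(I-\lambda W_S)^{-1}\mathbf 1=\mathbf 1^\top(I-\lambda W_T)^{-1}\mathbf 1 .$$
Rational functions over $\mathbb Q$ that agree at $\lambda$ agree identically. Hence $a_j=\mathbf 1^\top W_T^{\,j}\mathbf 1$ for all $j$. For the same reason, every vector $W_T^{\,i}\mathbf 1$ is constant on the level sets of $z^T$ in $T$. There are at most $t$ of these, so some nontrivial relation $\sum_{i=0}^t\beta_iW_T^{\,i}\mathbf 1=0$ holds. Multiply it by $\mathbf 1^\top W_T^{\,j}$. □

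Apply part (a) with $S=\{w\}$, letting $W$ vanish on the diagonal and take distinct positive values on the other orbitals. We obtain
$$\Gamma_w\text{ has at most }t\text{ orbits on }r\setminus\{w\},\text{ for every node }w\text{ and orbit }r.\tag{5}$$
In particular, $r\times r$ contains at most $t$ off-diagonal orbitals. This also proves the bound $M_4(C_n)\ge\lfloor n/2\rfloor$ from Section 1.

We next identify the rows of the arrays. Put
$$\rho(u,w)=\frac{|[u,w]|}{|\Gamma u|\,|\Gamma w|}=\frac{|\Gamma_uw|}{|\Gamma w|}=\frac{|\Gamma_wu|}{|\Gamma u|},\qquad\theta=(t+1)^{-5}.$$
Call $u$ and $w$ *tied* if $\rho(u,w)\le\theta$, and let $B(u)$ be the set of nodes tied to $u$. This relation is symmetric and invariant. Since $\rho(u,u)\le\rho(u,w)$, a node that is tied to anything is tied to itself. Ties play the part that algebraic closure plays in Braunfeld & Laskowski (2022).

**Lemma 2.** *$|B(v)|<2t$ for every node $v$.*

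*Proof.* Suppose not, and let $r=\Gamma v$. Then $B(v)\setminus\{v\}$ contains distinct nodes $w_1,\dots,w_t$ that lie all inside $r$ or all outside $r$. Put $w_0=v$.

By (5), any node is tied to at most a fraction $(t+1)\theta=(t+1)^{-4}$ of any orbit. Choose $\gamma_0,\dots,\gamma_t\in\Gamma$ independently and uniformly. There are fewer than $(t+1)^4$ events of the form "$\gamma_iw_a$ is tied to $\gamma_jw_{a'}$" with $i<j$, so some choice avoids them all. For this choice, the sets $\gamma_i\{w_0,\dots,w_t\}$ are disjoint, because their members are tied to themselves.

Let $W_{uw}=1$ if $u\in r$ and $u$ is tied to $w$, and let $W_{uw}=0$ otherwise.

*Case 1: $w_1,\dots,w_t\notin r$.* Let $S=\{\gamma_iw_a\mid 1\le a\le i\le t\}$. Then $S$ misses $r$, so $W_S=0$. But $(W\mathbf 1_S)_{\gamma_iv}=i$ for $i=0,\dots,t$, contradicting Lemma 1(a).

*Case 2: $w_1,\dots,w_t\in r$.* Let $S=\{\gamma_iw_a\mid 0\le a\le i\le t\}$. Then $W_S$ is symmetric and block diagonal, and its $i$-th block is the matrix of ties on $w_0,\dots,w_i$. Each block is irreducible, and each but the last is a proper principal submatrix of the next. By the Perron–Frobenius theorem, their spectral radii are $t+1$ distinct eigenvalues of $W_S$, each with a nonnegative eigenvector.

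Write $a_j=\sum_\mu m_\mu\mu^j$, where $m_\mu$ is the squared norm of the projection of $\mathbf 1$ onto the $\mu$-eigenspace of $W_S$. At least $t+1$ of the $m_\mu$ are positive. By Lemma 1(b) and the Vandermonde determinant, each such $\mu$ is a root of the nonzero polynomial $\sum_{i=0}^t\beta_iz^i$. This is a contradiction. □

**Lemma 3.** *There is $h$, depending only on $t$, such that every orbit can be partitioned into at most $h$ classes with the following property. If $u,u'$ lie in the same class and $w\notin B(u)\cup B(u')$, then $[u,w]=[u',w]$.*

*Proof.* Fix an orbit $r$ and an orbital $O\subseteq r\times r'$. For $u\in r$, let $O(u)=\{w\mid(u,w)\in O\}$.

**The sets $O(u)$ have VC dimension bounded in terms of $t$.** Let $m=t+4$. Suppose they shatter a set $Z$ whose size is the Ramsey number for $t$ colors and cliques of size $m$. We find an $m$-set $S\subseteq Z$ and an invariant $0/1$ matrix $W$ with $W_S=0$ that determines $|O(u)\cap S|$.

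If $r'\ne r$, take any $S$ and let $W$ be the indicator of $O$.

If $r'=r$, then $O$ is not the diagonal, since some $O(u)$ contains $Z$. Order $Z$ and color its increasing pairs by their orbitals. By (5), there is an $m$-set $S$ whose increasing pairs all lie in one orbital $O'$.

Suppose that $O'$ differs from its transpose. Its indicator matrix on $S$ is then strictly upper triangular, with $a_{m-1}=1$ and $a_j=0$ for $j\ge m$. In Lemma 1(b), take the least $i$ with $\beta_i\ne0$ and set $j=m-1-i$. The recurrence reads $\beta_i=0$, a contradiction. So $O'$ contains all pairs of distinct nodes of $S$. If $O\ne O'$, let $W$ be the indicator of $O$. If $O=O'$, let $W$ be the indicator of the off-diagonal pairs of $r\times r$ outside $O$.

In each case, on $r\setminus S$ the vector $W\mathbf 1_S$ equals either $u\mapsto|O(u)\cap S|$ or $u\mapsto m-|O(u)\cap S|$. For $2\le j\le m-2$ we have $\binom mj>m$, so some $j$-subset of $S$ equals $O(u)\cap S$ with $u\notin S$. This yields $m-3=t+1$ values, contradicting Lemma 1(a).

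**Grouping nearly equal sets.** Put $\delta(u,u')=|O(u)\,\triangle\,O(u')|/|r'|$. This pseudometric is constant on orbitals, so it takes at most $t$ nonzero values. For some $\eta\in\{2^{-1}\theta,\dots,2^{-t-1}\theta\}$, it therefore takes no value in $(\eta,2\eta]$. By the triangle inequality, $\delta\le\eta$ defines an invariant equivalence relation $\approx_O$ on $r$. By the packing bound, it has at most $h_0$ classes, where $h_0$ depends only on $t$.

For a class $X$, let $O_X$ be the set of nodes that lie in $O(u)$ for more than half of the $u\in X$. For $u\in X$, put $E(u)=O(u)\,\triangle\,O_X$. Each node of $E(u)$ lies in $O(u)\,\triangle\,O(u')$ for at least half of the $u'\in X$. Averaging over $u'$ gives $|E(u)|\le2\eta|r'|\le\theta|r'|$. The set $E(u)$ is $\Gamma_u$-invariant, so $E(u)\subseteq B(u)$. Consequently, if $u\approx_Ou'$, then $O(u)$ and $O(u')$ agree outside $B(u)\cup B(u')$.

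**Combining the orbitals.** By (5), there are at most $2^t$ invariant equivalence relations on $r$. The common refinement of all the $\approx_O$, over all $r'$ and $O$, thus has at most $h=h_0^{2^t}$ classes. It has the required property. □

**Lemma 4.** *Let $r$ be an orbit with $|r|\ge(2t)^3/\theta$. Then the sets $B(v)$, $v\in r$, cover $r$, are pairwise equal or disjoint, and have a common size $K(r)<2t$. Moreover, $r$ is a union of at most $4th^{2t}$ columns of arrays of width $K(r)$.*

*Proof.* Let $v\in r$. Then $v\in B(v)$, since $\rho(v,v)=1/|r|\le\theta$. For $w\in B(v)$ we have $\Gamma_wv\subseteq B(w)$, so Lemma 2 gives
$$|\Gamma w|\ge\frac1{\rho(v,w)}=\frac{|r|}{|\Gamma_wv|}\ge\frac{(2t)^2}{\theta}.$$
Suppose that a node $y$ and a node $y'\in B(v)$ are tied to a common node. Then $\Gamma_yy'\subseteq\bigcup_{u\in B(y)}B(u)$, so $\rho(y,y')\le(2t)^2/|\Gamma y'|\le\theta$, and $y$ is tied to $y'$. For $w\in B(v)$, taking $y'=v$ gives $B(w)\subseteq B(v)$, and taking $y'=w$ gives the reverse inclusion. Thus
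$$B(w)=B(v)\quad\text{for all }w\in B(v).\tag{6}$$
As $\Gamma$ permutes the sets $B(v)$ transitively, the first claim follows. Write $K=K(r)$.

Enumerate one of these sets, and carry the enumeration to each of the others by an automorphism. Call the resulting $K$-tuples *rows*. Two rows have the same *type* if corresponding entries lie in the same class of Lemma 3. There are at most $h^K$ types.

Consider a type with at least three rows, and let $(u_i)$, $(v_i)$, $(w_i)$ be three of them. We check that exchanging $u_i$ with $v_i$ for all $i$ preserves the orbital of every pair of nodes.

- For pairs outside the two rows, there is nothing to prove.
- For pairs with exactly one entry in the two rows, use Lemma 3 and (6).
- For pairs within one row, use the automorphism that carries one row to the other.
- For pairs across the two rows, apply Lemma 3 and (6) three times, the second time to the transposed pairs:
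$$[u_i,v_j]=[w_i,v_j]=[w_i,u_j]=[v_i,u_j].$$

A permutation preserving every orbital preserves labels and edges, so the exchange is an automorphism. Transpositions generate all row permutations, so the rows of this type form an array.

For a type with at most two rows, regard each row as an array by itself. Altogether, at most $2h^K$ arrays of width $K$ cover $r$. Each of their columns is contained in $r$ or disjoint from it. □

The last lemma is a dimension count and holds for any graph.

**Lemma 5.** *Let $K,q\ge1$ and $\ell=\binom{q+K}{K}-1$. If $\mathrm{Aut}(G)$ transitively permutes a family of at least $\ell$ disjoint $K$-sets of nodes, then $M_{2Kq}(G)\ge\ell/K$.*

*Proof.* Let $s_1,\dots,s_\ell$ be the nonconstant monomial symmetric polynomials in $K$ variables with all exponents at most $q$. Put $\pi_j(x)=\sum_Bs_j(x|_B)$, where $B$ runs through the family. These are invariant polynomials over $\mathbb Q$ of degree at most $Kq$.

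No nontrivial linear combination of the $s_j$ is constant. So the vectors $(\partial_is_j(y))_{j\le\ell}$, for $i\le K$ and $y\in\mathbb R^K$, span $\mathbb R^\ell$. Choose a basis among them, and place the corresponding points $y$ on $\ell$ different sets $B$. At any resulting $x$, the differential of $\pi=(\pi_1,\dots,\pi_\ell)$ is surjective. The image of $\pi$ therefore contains an open set, and hence a point $\alpha$ whose coordinates are algebraically independent over $\mathbb Q$.

Every minimizer of $\sum_j(\pi_j-\alpha_j)^2$ satisfies $\pi(x)=\alpha$. Its values on the union of the sets $B$ generate a field of transcendence degree at least $\ell$, so at least $\ell$ of them are distinct. This union consists of at most $K$ orbits. □

*Proof of Theorem 2.* Clearly statement 2 implies statement 1. Statement 1 implies statement 3 by Lemma 4 with $t=M_4(D)$.

Suppose that every graph in $D$ is $(b,k)$-cellular, and let $c$ be a $(d-1)$-coloring of one of them. Two identically colored rows of an array are exchanged by an element of $\Gamma_c$. So a column of an array of width at most $k$ meets at most $(d-1)^k$ orbits of $\Gamma_c$. Theorem 1 now gives
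$$M_d(D)\le b\,(d-1)^k .$$
This proves statement 2 and the upper bound.

For the lower bound, let $k$ be the width of $D$ and let $t=M_4(D)$. The case $k=0$ is trivial, so assume $k\ge1$. The orbits $r$ in Lemma 4 with $K(r)\ge k$ have unbounded size over $D$, since otherwise that lemma would give width at most $k-1$. As $K(r)<2t$, a single value $K\ge k$ occurs for arbitrarily large orbits. Each such orbit provides at least $|r|/K$ disjoint $K$-sets, permuted transitively by the automorphism group. For $d\ge2K$, Lemma 5 with $q=\lfloor d/(2K)\rfloor$ gives
$$M_d(D)\ge\frac1K\left(\binom{q+K}{K}-1\right)=\Omega(d^k).\qquad\square$$

### A.5 COROLLARY 1

*Proof.* If $D$ is not cellular, then $M_4(D)=\infty$ by Theorem 2. Proposition 1 gives a quartic objective whose optimal functions all have infinite max-orbit. An $m$-Orbit-Transform-GNN has max-orbit at most $m$ (Morris et al., 2024, Theorem 2), so it is not optimal.

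Now let $G$ be connected and undirected, with maximum degree at most $\Delta$, and take an array with $N\ge2$ rows. Some edge leaves the first row. If it ends outside the array, that endpoint has a neighbor in every row. If it ends in another row, its endpoint in the first row has a neighbor in every other row. In both cases $N\le\Delta+1$. So if $G$ is $(b,k)$-cellular, its orbits have at most $b(\Delta+1)$ nodes. Conversely, a domain whose orbits have bounded size is cellular by definition. □
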